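# LARGE BOTTLENECK COEFFICIENTS IN OPTIMAL BOUNDARY CONTROL: UNIFORM ELLIPTIC BOUNDS AND SHARP PARABOLIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how linear-quadratic Neumann control problems with the constraints $0\le u\le c+\gamma y$ depend on the nonnegative coefficient $\gamma$. The dimension is $N\ge2$, and both $c$ and the initial value or source $y_0$ have positive lower bounds. For the equation $-\Delta y+y=y_0$, the mixed constraint is inactive wherever $\gamma$ exceeds an explicit threshold. The solution, the multiplier and the inverse of the semi-smooth Newton system near the solution are bounded independently of $\gamma$, and the method converges locally superlinearly without a non-resonance assumption. For the heat equation with terminal observation and $\gamma\le G$, state, control, multiplier and inverse Newton system are at most of order $G^{(N-1)/2}$, $G^{(N+1)/2}$, $G^N$ and $G^{N-1}$. They stay bounded if the regularization parameter is large. If it is small and the bound $u\le c$ is binding in the unregularized problem, then continuous coefficients attain all four orders.

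**Key words.** Optimal control, mixed control-state constraint, bottleneck problem, Lagrange multiplier, Robin eigenvalue, semi-smooth Newton method.

**AMS subject classifications.** 49K20, 49M15, 49N60, 35K20

**1. Introduction.** This paper is concerned with two boundary control problems that share the bottleneck constraints

$$0\le u\le c+\gamma y\quad\text{a.e. on the controlled boundary.}\tag{1.1}$$

The parabolic problem (P) consists in minimizing $\frac12\|y(T)-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Sigma)}$ subject to (1.1) and

$$y_t-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad \partial_{\mathbf n}y=u\ \text{ on }\Sigma,\qquad y(0)=y_0 .\tag{1.2}$$

The elliptic problem (E) consists in minimizing $\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)}$ subject to (1.1) and

$$-\Delta y+y=y_0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}y=u\ \text{ on }\Gamma.\tag{1.3}$$

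Here $\Gamma=\partial\Omega$ and $\Sigma=\Gamma\times(0,T)$. The standing assumptions, which include $y_0\ge\eta>0$, are collected at the end of this section.

Rösch and Wachsmuth [18] proved local superlinear convergence of a semi-smooth Newton method for (P). Each step imposes the Robin condition $\partial_{\mathbf n}y-\gamma y=c$ on the current active set, and the coefficient has the destabilizing sign. For the heat equation this subproblem is always solvable, with bounds that are uniform in the active set [18, Theorem 3.3]. For elliptic equations, it is pointed out in [18, Section 5.1] that an eigenvalue has to be avoided.

However, a parabolic bound that covers all active sets is exponentially large. For $\gamma\equiv G$, the test function $e^{Gx_1}$ shows that the lowest Robin eigenvalue is at most $-G^2$, cf. [9]. If all of $\Sigma$ is declared active, the state of the subproblem therefore reaches $\eta e^{G^2T}$.

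We ask how large the solution, the multiplier and the inverse of the Newton system really become when $\gamma$ is large. It turns out that the elliptic problem is the better behaved one. Put

$$\gamma^*=\frac{(\max y_d-\eta)^+}{\nu\eta}.\tag{1.4}$$

In (E), the mixed constraint is inactive at almost every point where $\gamma\ge\gamma^*$, whatever $\gamma$ does elsewhere. The eigenvalue case does not occur near the solution, and Newton's method converges locally superlinearly for every $\gamma$ (Theorems 3.3 and 3.4). In (P), such a threshold exists for large $\nu$ (Theorem 4.2), but not in general. The worst case over $0\le\gamma\le G$ has the following orders as $G\to\infty$.

| | (E), all $\nu$ | (P), large $\nu$ | (P), small $\nu$, under (4.1) |
|---|---|---|---|
| state, boundary $L^\infty$-norm | $O(1)$ | $O(1)$ | $G^{(N-1)/2}$ |
| control, $L^\infty$-norm | $O(1)$ | $O(1)$ | $G^{(N+1)/2}$ |
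| adjoint and multiplier, boundary $L^\infty$-norm | $O(1)$ | $O(1)$ | $G^{N}$ |
| inverse Newton system at the solution, $L^2$-norm | $O(1)$ | $O(1)$ | $G^{N-1}$ |

The last column is an upper bound for every $\nu$ and without further conditions (Theorem 4.1). Our main result, Theorem 4.4, gives the matching lower bounds. Its hypothesis (4.1) says that the bound $u\le c$ is binding for $\nu=0$. In the extremal examples, the multiplier term of the adjoint equation concentrates mass at a point, as it may for pure state constraints.

Regular multipliers for mixed constraints were obtained by Bergounioux and Tröltzsch [4, 5], Arada and Raymond [2], Tröltzsch [19], and Rösch and Tröltzsch [15, 16]. The projection formulas used below are due to Rösch and Wachsmuth [17, 18]. We claim no novelty for these facts. For semi-smooth Newton methods we refer to [11, 20] and the recent paper [21], and for their use with mixed constraints to [12, 13]. Lipschitz stability is treated in [1]. To our knowledge, neither the threshold (1.4) nor the growth laws appear in this literature.

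Two further ideas are borrowed. Lemma 2.2 is a quantitative form of the supersolution criterion for M-matrices [6]. The coefficients in Section 4.2 have critical scaling, like the singular potentials of Baras and Goldstein [3].

Section 2 provides the optimality system. Section 3 analyzes the Newton subproblems and settles the elliptic case. The parabolic bounds are proved in Section 4, and Section 5 comments on the scope of the results.

**Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and of class $C^{1,1}$, and $\nu,T>0$. We write $X=\Sigma$ for (P) and $X=\Gamma$ for (E). The data satisfy $y_0,y_d\in C(\bar\Omega)$, $c,\gamma\in L^\infty(X)$ and

$$y_0\ge\eta>0,\qquad c\ge c_m>0,\qquad\gamma\ge0 .$$

We denote the norm of $L^r(X)$ by $\|\cdot\|_r$, the inner product of $L^2(X)$ by $(\cdot,\cdot)$, and operator norms between $L^2$-spaces by $\|\cdot\|$. Constants $C$ never depend on $\gamma$ or $G$.

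**2. The optimality system.** We write the trace of the state as $y=z+Ku$, where $z$ belongs to $u=0$ and $\eta\le z\le\max y_0$. The objective takes the form

$$J(u)=\tfrac12\|Su-d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|_2^2 ,$$

where $d$ is $y_d$ minus the observation of the uncontrolled state. Put $\ell(u)=\nu^{-1}S^*(d-Su)$. The operators $K$ and $S$ are compact and preserve positivity, and $S^*1=1$. Hence

$$\ell(u)\le\eta\gamma^*\qquad\text{for all }u\ge0.\tag{2.1}$$

Let $H$ be the Neumann heat kernel of $\Omega$. The kernel of $K$ is $H(t-t',x,x')\chi_{\{t>t'\}}$ for (P) and $\int_0^\infty e^{-t}H(t,x,x')\,dt$ for (E). In the latter case $K=K^*$. The function $H$ is bounded for $t\ge1$, and for $0<t\le\max(1,T)$ and $x,x'\in\bar\Omega$ it satisfies

$$C^{-1}t^{-N/2}e^{-C|x-x'|^2/t}\le H(t,x,x')\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)},\tag{2.2}$$

see [7, 8, 10]. Integration over $\Gamma$ gives, for the same $t$,

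$$\|H(t,x,\cdot)\|_{L^s(\Gamma)}\le Ct^{-\frac N2+\frac{N-1}{2s}},\qquad1\le s\le\infty.\tag{2.3}$$

In particular, $K$, $K^*$, $S$ and $S^*$ are bounded between the respective $L^\infty$-spaces.

LEMMA 2.1. *For $G\ge1$ there is a splitting $K=K_1+K_2$ into positive operators such that $K_1$ has norm at most $1/(2G)$ on $L^2(X)$ and on $L^\infty(X)$, and*

$$\|K_2v\|_\infty\le CG^{(N-1)/2}\|v\|_2,\qquad\|K_2v\|_\infty\le CG^N\|v\|_1 .\tag{2.4}$$

*If $v\in L^2(X)$ satisfies $0\le v\le\alpha+GKv$ with a constant $\alpha\ge0$, then*

$$\|v\|_\infty\le2\alpha+2G\|K_2v\|_\infty .\tag{2.5}$$

*The same holds for $K^*$.*

*Proof.* Let $K_1$ be the part of the kernel in which the time argument of $H$ is at most $\tau\le1$. By (2.3) with $s=1$ and Schur's test, both norms of $K_1$ are at most $C_0\sqrt\tau$ with some $C_0\ge1$. We take $\tau=(2C_0G)^{-2}$. By (2.3) with $s=2$ and $s=\infty$, the norms of $K_2$ from $L^2$ and from $L^1$ into $L^\infty$ are at most $C\tau^{-(N-1)/4}$ and $C\tau^{-N/2}$. This proves (2.4). Iterating the inequality for $v$ yields $v\le\sum_{k\ge0}(GK_1)^k(\alpha+GK_2v)$, and (2.5) follows. $\square$

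Thus every feasible control is bounded. The next lemma uses a feasible control as a supersolution for the Robin problem $\partial_{\mathbf n}y-Vy=\sigma$.

LEMMA 2.2. *Let $u$ be feasible, let $G\ge1$, and let $V$ be measurable with $0\le V\le G$ and $V(\eta/2+Ku)\le u$. Then $B=(\mathrm{id}-VK)^{-1}$ exists on $L^2(X)$, is positive, and maps $L^\infty(X)$ into itself. Moreover,*

$$\|B\|\le2+CG^{(N-1)/2}\|u\|_2 .$$

*Proof.* Let $0\le\sigma\in L^2(X)$. Put $\sigma_1=\sum_{k\ge0}(VK_1)^k\sigma$ and $\alpha=\|K_2\sigma_1\|_\infty$. Then $\|\sigma_1\|_2\le2\|\sigma\|_2$ and $\alpha\le CG^{(N-1)/2}\|\sigma\|_2$. The function $w=\sigma_1+2\alpha u/\eta$ satisfies

$$\sigma+VKw\le\sigma_1+\alpha V+\frac{2\alpha}\eta\Big(u-\frac\eta2V\Big)=w .$$

By induction, all partial sums of $\sum_k(VK)^k\sigma$ lie below $w$. Hence this series converges in $L^2(X)$. By linearity it converges for every $\sigma\in L^2(X)$, and so it defines the inverse. The bounds follow from $0\le B\sigma\le w$. $\square$

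The control $u=0$ is feasible, and $J$ is strongly convex. Hence there is a unique optimal control $\bar u$. We put $\bar y=z+K\bar u$ and $\bar b=c+\gamma\bar y$. It is convenient to scale the adjoint state $\bar p$ and the multiplier $\bar\mu_2$ of the mixed constraint as $\bar q=-\bar p|_X/\nu$ and $\bar m=\bar\mu_2/\nu$.

THEOREM 2.3. *There is exactly one pair $(\bar q,\bar m)\in L^2(X)^2$ with*

$$\bar q=\ell(\bar u)+K^*(\gamma\bar m),\qquad\bar m=(\bar q-\bar b)^+,\qquad\bar u=\min(\bar q^+,\bar b).\tag{2.6}$$

*Both functions are bounded, and*

$$\|\bar u\|_2^2+\eta\|\gamma\bar m\|_1\le\frac1{4\nu}\|d\|^2_{L^2(\Omega)}.\tag{2.7}$$

*Proof.* Let $E=\{\bar u\ge\bar b-c_m/2\}$. Lemma 2.2 applies to $\bar u$ and $V=\gamma\chi_E$. The lower constraint has slack at least $c_m/2$ on $E$, and the upper constraint has slack at least $c_m/2$ off $E$. Consequently, $\bar u+tB\sigma$ is feasible for small $t>0$ whenever $\sigma$ is bounded, $\sigma\le\bar b-\bar u$ on $E$, and $\sigma\ge-\bar u$ off $E$.

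Since $J'(\bar u)=\nu(\bar u-\ell(\bar u))$, the function $\lambda=B^*(\ell(\bar u)-\bar u)$ satisfies $(\lambda,\sigma)\le0$ for all these $\sigma$. This means

$$\lambda\ge0,\ \ \lambda(\bar b-\bar u)=0\ \text{ on }E,\qquad\lambda\le0,\ \ \lambda\bar u=0\ \text{ off }E .$$

Then $\bar m=\chi_E\lambda$ and $\bar q=\bar u+\lambda$ satisfy (2.6). Conversely, (2.6) implies $\bar m=\chi_E(\bar q-\bar u)$ and $(\mathrm{id}-K^*V)(\bar q-\bar u)=\ell(\bar u)-\bar u$. This gives uniqueness.

For $G\ge\max(1,\|\gamma\|_\infty)$, relations (2.1) and (2.6) give

$$0\le\gamma\bar m\le G\eta\gamma^*+GK^*(\gamma\bar m).\tag{2.8}$$

So $\gamma\bar m$ is bounded by Lemma 2.1, and therefore $\bar q$ and $\bar m$ are bounded.

Finally, we test the first equation in (2.6) with $\bar u$ and use $\bar q\bar u=\bar u^2+\bar m\bar b$. The terms $(\gamma\bar m,K\bar u)$ cancel, which leaves

$$\|\bar u\|_2^2+(\bar m,c+\gamma z)=\nu^{-1}(d-S\bar u,S\bar u)_{L^2(\Omega)} .$$

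This implies (2.7). $\square$

**3. Semi-smooth Newton method.** Given $(y_k,q_k)\in L^\infty(X)^2$, we define

$$A_k=\{q_k>c+\gamma y_k\},\qquad I_k=\{0<q_k\le c+\gamma y_k\}.$$

The next iterate $(u,m,y,q)$ solves, with $A=A_k$ and $I=I_k$,

$$\begin{aligned}u&=\chi_Iq+\chi_A(c+\gamma y),&y&=z+Ku,\\ m&=\chi_A(q-c-\gamma y),&q&=\ell(u)+K^*(\gamma m).\end{aligned}\tag{3.1}$$

For (P) and $c+\gamma y_k>0$, this is the Newton step (3.9)–(3.10) of [18], with the old multiplier evaluated by the projection formula. We write $\bar A,\bar I$ for the sets that belong to $(\bar y,\bar q)$, and we put

$$e_k=\|y_k-\bar y\|_\infty+\|q_k-\bar q\|_\infty .$$

**3.1. Analysis of the subproblems.** Let $I$ and $A$ be disjoint, and let $V=\gamma\chi_A$. After elimination of $m$, the linear part of (3.1) with right-hand sides $\rho_1,\rho_2\in L^2(X)$ reads

$$\begin{aligned}\delta u&=\chi_I\delta q+V\delta y+\rho_1,\qquad\delta y=K\delta u,\\ \delta q&=K^*(V\delta q-V^2\delta y+\rho_2)-\nu^{-1}S^*S\delta u .\end{aligned}\tag{3.2}$$

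We denote by $R(I,A)$ the smallest constant with

$$\|\delta u\|_2+\|\delta q\|_2\le R(I,A)\,(\|\rho_1\|_2+\|\rho_2\|_2).$$

This is the norm of the inverse Newton system referred to in the introduction. The relevant active sets lie in

$$A^*=\{\gamma(\eta/2+K\bar u)\le\bar u\}.$$

LEMMA 3.1. *If $e_k\le\min(\eta/2,c_m)$, then $A_k\subset A^*$. In particular, $\bar A\subset A^*$.*

*Proof.* On $A_k$ we have $\bar q\ge q_k-c_m\ge\gamma y_k\ge\gamma(\eta/2+K\bar u)$. The function $\bar b$ has the same lower bound. Hence so does $\bar u=\min(\bar q^+,\bar b)$. $\square$

LEMMA 3.2. *Let $A\subset A^*$, let $I\cap A=\emptyset$, and let $\gamma\le G$ on $A$ with $G\ge1$. Then (3.2) is uniquely solvable in $L^2$, and $R(I,A)\le CG^{N-1}$.*

*Proof.* By Lemma 2.2 and (2.7), the operator $B=(\mathrm{id}-VK)^{-1}$ exists, and $L:=1+\|B\|\le CG^{(N-1)/2}$. Consider a solution of (3.2), and put $v=\delta u-\rho_1=\chi_I\delta q+V\delta y$. Testing the last equation with $\delta u$ gives

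$$\|v\|_2^2+\nu^{-1}\|S\delta u\|^2_{L^2(\Omega)}=(\rho_2,\delta y)-(\rho_1,\delta q).\tag{3.3}$$

Since $V^2\delta y=Vv$ and $B^*K^*V=B^*-\mathrm{id}$, the same equation yields

$$\delta q=(\mathrm{id}-B^*)v+B^*(K^*\rho_2-\nu^{-1}S^*S\delta u).$$

With $\varrho=\|\rho_1\|_2+\|\rho_2\|_2$ we obtain $\|\delta y\|_2+\|\delta q\|_2\le CL(\|v\|_2+\varrho)$. Inserting this into (3.3) gives $\|v\|_2\le CL\varrho$, and then $\|\delta q\|_2\le CL^2\varrho$.

As a system for $(\delta y,\delta q)$, (3.2) is a compact perturbation of the identity. Hence uniqueness implies existence. $\square$

**3.2. Convergence result for the elliptic problem.** In (E), state and adjoint are governed by the same operator. This allows us to compare them pointwise.

THEOREM 3.3. *For problem (E) and every $\gamma$ we have*

$$\gamma\bar m\le\gamma^*\bar u,\qquad\bar q\le\gamma^*\bar y\qquad\text{a.e. on }\Gamma.\tag{3.4}$$

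*The mixed constraint is inactive a.e. on $\{\gamma\ge\gamma^*\}$, and the coefficients $\gamma$ and $\min(\gamma,\gamma^*)$ lead to the same optimal control. Moreover,*

$$\|\bar y\|_\infty+\|\bar u\|_\infty+\|\bar q\|_\infty+\|\bar m\|_\infty+R(I,A)\le C\tag{3.5}$$

*for all $A\subset A^*$ and all $I$ disjoint from $A$.*

*Proof.* Put $V=\gamma\chi_{\bar A}$ and $w=\gamma\bar m$. From (2.1), (2.6) and $K^*=K$ we get

$$w\le V\bar q\le\eta\gamma^*V+VKw,\qquad\bar u\ge\eta V+VK\bar u .$$

Hence $(\mathrm{id}-VK)(\gamma^*\bar u-w)\ge0$, and Lemma 2.2 gives $w\le\gamma^*\bar u$. It follows that

$$\bar q\le\eta\gamma^*+Kw\le\gamma^*(\eta+K\bar u)\le\gamma^*\bar y .$$

This proves (3.4), and it shows that $\bar u\le\gamma^*(\eta+K\bar u)\le\gamma^*\bar y$.

Therefore $\bar u<\bar b$ wherever $\gamma\ge\gamma^*$. Also, $\bar u$ belongs to the smaller feasible set of the coefficient $\min(\gamma,\gamma^*)$, so it is optimal there.

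Lemma 2.1 with $G=\max(1,\gamma^*)$, together with (2.7), bounds $\bar u$. This bounds $\bar y$ and $\ell(\bar u)$. The inequalities $\ell(\bar u)\le\bar q\le\gamma^*\bar y$ and $0\le\bar m\le\bar q^+$ then bound $\bar q$ and $\bar m$. Finally,

$$\gamma\le\frac{\bar u}{\eta/2+K\bar u}\le2\gamma^*\qquad\text{on }A^*,\tag{3.6}$$

so Lemma 3.2 applies with $G=\max(1,2\gamma^*)$. $\square$

To state the convergence result, we introduce

$$\omega(s)=|\{0<|\bar q|\le s\}|+|\{0<|\bar q-\bar b|\le s\}|,$$

which tends to zero as $s\to0$.

THEOREM 3.4. *Consider (E), and let $e_k\le\min(\eta/2,c_m)$. Then the step (3.1) has a unique solution, and with $r=N+1$,*

$$e_{k+1}+\|u_{k+1}-\bar u\|_r+\|m_{k+1}-\bar m\|_r\le C\,\omega(Ce_k)^{1/r}e_k .\tag{3.7}$$

*In particular, for every $\gamma$ and every sufficiently small $e_0$, the method is well defined, and $e_k$ either vanishes after finitely many steps or tends to zero $q$-superlinearly.*

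*Proof.* Unique solvability follows from Lemmas 3.1 and 3.2. Subtract (2.6) from (3.1), and note that $\bar u=\bar q^+-(\bar q-\bar b)^+$ and $I_k\cup A_k=\{q_k>0\}$. The errors solve (3.2) with

$$\rho_1=\chi_{\{q_k>0\}}\bar q-\bar q^+-\rho_0,\qquad\rho_2=\gamma\rho_0,\qquad\text{where }\ \rho_0=\chi_{A_k}(\bar q-\bar b)-(\bar q-\bar b)^+ .$$

The error of the multiplier is $\chi_{A_k}(\delta q-\gamma\delta y)+\rho_0$.

The function $\rho_0$ vanishes outside the symmetric difference of $A_k$ and $\bar A$. This set lies in $A^*$, so (3.6) gives $|\rho_0|=|\bar q-\bar b|\le(1+2\gamma^*)e_k$ there. In the same way, $\chi_{\{q_k>0\}}\bar q-\bar q^+$ vanishes unless $0<|\bar q|\le e_k$, and its modulus is at most $e_k$. Hence $\rho=|\rho_0|+|\rho_1|+|\rho_2|$ satisfies

$$\|\rho\|_r\le C\omega(Ce_k)^{1/r}e_k .$$

The kernel of $S^*S$ is $\int_0^\infty te^{-t}H(t,x,x')\,dt$, so $|S^*Sv|\le K|v|+C\|v\|_1$. By (2.3) with $s=r/(r-1)$, the operator $K$ maps $L^r(\Gamma)$ boundedly into $L^\infty(\Gamma)$. Using (3.5) and (3.6), we find that $\phi=|\delta y|+|\delta q|$ satisfies

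$$\|\phi\|_2\le C\|\rho\|_2,\qquad\phi\le CK\phi+C\|\rho\|_r .$$

Lemma 2.1 gives $\|\phi\|_\infty\le C\|\rho\|_r$, and (3.7) follows. For small $e_0$, induction yields $e_{k+1}\le e_k/2$, and then (3.7) gives superlinear convergence. $\square$

**4. The parabolic problem.** From now on we consider (P). Here $K\ne K^*$, and the comparison (3.4) is not available.

**4.1. Upper bounds.** The estimate (2.7) replaces the exponential bound from the introduction by polynomial ones.

THEOREM 4.1. *Let $0\le\gamma\le G$ with $G\ge1$. Then*

$$\|\bar y\|_\infty\le CG^{\frac{N-1}2},\qquad\|\bar u\|_\infty\le CG^{\frac{N+1}2},\qquad\|\bar q\|_\infty+\|\bar m\|_\infty\le CG^N,$$

*and $R(I,A)\le CG^{N-1}$ for all $A\subset A^*$ and all $I$ disjoint from $A$.*

*Proof.* Feasibility gives $0\le\bar u\le CG+GK\bar u$. So (2.4), (2.5) and (2.7) bound $\bar u$ as claimed. The splitting of $K$ then yields

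$$\|K\bar u\|_\infty\le\|\bar u\|_\infty/(2G)+CG^{(N-1)/2},$$

which bounds $\bar y$. We apply the same argument to (2.8), now with the $L^1$-bound in (2.7). This gives $\|\gamma\bar m\|_\infty\le CG^{N+1}$ and $\|K^*(\gamma\bar m)\|_\infty\le CG^N$. Since $\|\ell(\bar u)\|_\infty\le C(1+\|\bar u\|_\infty)$, the bounds for $\bar q$ and $\bar m$ follow. The last claim is Lemma 3.2. $\square$

The right-hand side of the adjoint boundary condition is $\gamma(\bar q-c-\gamma\bar y)^+$. Its supremum over $\gamma$ grows quadratically in $\bar q$. One therefore expects uniform bounds for small adjoint data and blow-up for large adjoint data. We begin with the first case.

THEOREM 4.2. *Suppose $\gamma^*\|K^*1\|_\infty\le1$, which holds for all sufficiently large $\nu$. Then $\bar q\le2\eta\gamma^*$ for every $\gamma$, the mixed constraint is inactive a.e. on $\{\gamma\ge2\gamma^*\}$, and (3.5) holds for (P).*

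*Proof.* Put $M=2\eta\gamma^*$, $v=(\bar q-M)^+$ and $G=\max(1,\|\gamma\|_\infty)$. Then

$$\gamma\bar m\le\gamma(M-\gamma\eta)^++Gv\le\frac{M^2}{4\eta}+Gv .$$

By (2.1) and the hypothesis, $\bar q\le M+GK^*v$, and so $v\le GK^*v$. The operator $K_2^*$ from Lemma 2.1 only involves time lags larger than $\tau$. Hence (2.5), applied on successive time intervals, shows that $v=0$ on $(T-\tau,T)$, then on $(T-2\tau,T-\tau)$, and so on.

Thus $\bar u\le\bar q^+\le M$. This gives the inactivity and the $L^\infty$-bounds. On $A^*$ we have $\gamma\le2\bar u/\eta\le4\gamma^*$, so Lemma 3.2 bounds $R(I,A)$. $\square$

**4.2. Lower bounds.** We now assume that

$$\min_{0\le u\le c}\|Su-d\|_{L^2(\Omega)}>\inf_{u\ge0}\|Su-d\|_{L^2(\Omega)} .\tag{4.1}$$

This holds, for instance, if $y_d$ lies strictly above the final state produced by $u=c$.

LEMMA 4.3. *Under (4.1) there are a nonempty relatively open set $U\subset\Sigma$ and numbers $\beta,\delta>0$, independent of $\nu$ and $\gamma$, with the following property. If $\nu\le\delta^2$ and $\|(\bar u-c)^+\|_2\le\delta$, then $\ell(\bar u)\ge\beta/\nu$ on $U$.*

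*Proof.* Let $u^0$ attain the minimum in (4.1), and put $\xi=d-Su^0$. Its variational inequality gives $(S^*\xi,u^0)\ge0$. If $S^*\xi\le0$, then $u^0$ would be optimal among all $u\ge0$, contrary to (4.1). By continuity, $S^*\xi\ge2\beta>0$ on some open set $U$ that stays away from $t=T$.

Let $\delta\le1$ and $\tilde u=\min(\bar u,c)$. The control $u^0$ is feasible for every $\gamma$, so

$$\|S\tilde u-d\|_{L^2(\Omega)}\le\|\xi\|_{L^2(\Omega)}+\sqrt\nu\,\|c\|_2+\|S\|\delta .$$

The variational inequality for $u^0$ also gives

$$\|S\tilde u-Su^0\|^2_{L^2(\Omega)}\le\|S\tilde u-d\|^2_{L^2(\Omega)}-\|\xi\|^2_{L^2(\Omega)}.$$

Hence $\|S\bar u-Su^0\|_{L^2(\Omega)}\le C\sqrt\delta$, with $C$ independent of $\nu$. Since $S^*$ is bounded from $L^2(\Omega)$ into $L^\infty(U)$, the claim follows for small $\delta$. $\square$

THEOREM 4.4. *Assume (4.1). There is $\nu_0>0$ such that for each $\nu\in(0,\nu_0]$ the following holds. For all sufficiently large $G$ there is $\gamma\in C(\bar\Sigma)$ with $0\le\gamma\le G$ and*

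$$\|\bar y\|_\infty\ge\frac{G^{\frac{N-1}2}}C,\qquad\|\bar u\|_\infty\ge\frac{G^{\frac{N+1}2}}C,\qquad\|\bar q\|_\infty\ge\|\bar m\|_\infty\ge\frac{G^N}C,\qquad R(\bar I,\bar A)\ge\frac{G^{N-1}}C .$$

*Moreover, there are sets $D_G\subset\Sigma$, shrinking to one point as $G\to\infty$, with*

$$\int_{D_G}\bar u^2\ge\frac1C,\qquad\int_{D_G}\gamma\bar m\ge\frac1C .$$

The coefficient will be a chain of pulses. Forward in time, a train of pulses of equal width amplifies the state, and pulses of increasing width then spread it out. Backward in time, the same chain focuses the adjoint state.

*Proof.* Take $U,\beta,\delta$ from Lemma 4.3. Fix $(x_*,t_*)\in U$ and a neighborhood $U'$ of this point with compact closure in $U$. We shall choose $\varepsilon\in(0,1]$, an integer $j_0\ge1$, and $\nu_0\le\delta^2$, in this order. The integer $n>j_0$ remains free. In Steps 1–6, the constants are independent of $\varepsilon$, $j_0$, $\nu$ and $n$.

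*Step 1. The coefficient.* For $j_0\le j\le Nn$ we define

$$r_j=2^{-\min(j,n)},\qquad a_j=\begin{cases}2^{-j/4}+2^{-(n-j)/4},&j\le n,\\ 2^{n-j}a_n,&j>n,\end{cases}$$

$$h_j=\varepsilon a_jr_j^{-(N-1)/2},\qquad M_j=h_jr_j^N .$$

The number $h_j$ will be the size of the state on the $j$-th pulse, and $M_j$ the mass of that pulse. One checks directly that

$$2^{-N-1}\le\frac{M_{j+1}}{M_j}\le\frac12,\qquad\sum_ja_j^2\le C,\qquad\frac{h_j}{r_j}=\frac{\varepsilon^2a_j^2}{M_j}\le\frac4{M_j}.\tag{4.2}$$

Moreover, $h_j\ge\varepsilon2^{j/4}$ for $j\le n$, $h_j=2^{n-j}h_n$ for $j\ge n$, and $h_{Nn}\le2$.

Set $t_{Nn}=t_*$ and $t_j=t_{j+1}+2r_j^2$, and define

$$Z_j=\{x\in\Gamma:|x-x_*|<r_j\}\times(t_j,t_j+r_j^2).$$

Larger indices thus correspond to earlier times. The measure $|Z_j|$ is comparable to $r_j^{N+1}$. For large $j_0$, all $Z_j$ lie in $U'$, uniformly in $n$.

Let $i>k$. The time lag between points of $Z_i$ and $Z_k$ is at least $r_k^2$ and at most $Cr_k^2\theta_{ik}$, where $\theta_{ik}=1+(i-\max(k,n))^+$. Their spatial distance is at most $2r_k$. By (2.2), the kernel of $K$ between such points satisfies

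$$C^{-1}\theta_{ik}^{-N/2}r_k^{-N}\le H\le Cr_k^{-N}.\tag{4.3}$$

Choose continuous functions $\phi_j$ with $0\le\phi_j\le\chi_{Z_j}$ and $\int\phi_j\ge|Z_j|/2$, and put

$$f=\sum_j\frac{h_j}{r_j}\phi_j .$$

Then $\int_{Z_j}f$ is comparable to $M_j$, and $\|f\|_2\le C\varepsilon$. We fix $\varepsilon$ such that $\|f\|_2\le\delta$.

Write $Z_{\le j}=\bigcup_{k\le j}Z_k$ and $f_{>j}=f-f\chi_{Z_{\le j}}$. For $j<Nn$, relations (4.2) and (4.3) give

$$Kf_{>j}\ge h_j/C\ \text{ on }Z_j,\qquad Kf_{>j}\le CM_jr_k^{-N}\ \text{ on }Z_k\quad(k\le j).\tag{4.4}$$

For the lower bound we used only the pulse $j+1$, for which $\theta_{j+1,j}\le2$.

Let $y^c=z+Kc$, so that $\eta\le y^c\le C$. We define

$$\gamma=\frac f{y^c+Kf}.$$

The denominator is the trace of the state for the bounded control $c+f$, and it is continuous [14]. Hence $\gamma$ is continuous. By (4.4) and $h_{Nn}\le2$, we have $\gamma\le C/r_j$ on $Z_j$. Thus

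$$0\le\gamma\le C_*2^n\tag{4.5}$$

with a constant $C_*$.

The control $\hat u=c+f$ satisfies the mixed constraint with equality. Lemma 2.2, applied to $\hat u$ and $V=\gamma$, shows that $B=(\mathrm{id}-\gamma K)^{-1}$ is positive. Since $(\mathrm{id}-\gamma K)(\hat u-\bar u)\ge0$, we conclude that

$$\bar u\le\bar b\le c+f .$$

Lemma 4.3 now gives $\bar q\ge\ell(\bar u)\ge\beta/\nu$ on $U$. In particular, $\bar u=\bar q-\bar m$ on $U$.

*Step 2. A balance law.* Put $w=\gamma\bar m$ and $W_j=\int_{Z_j}w$. We test the first equation in (2.6) with $f-f_{>j}$. By causality, $K(f-f_{>j})$ vanishes on $Z_i$ for $i>j$. Moreover, $w(y^c+Kf)=f\bar m$. Therefore

$$\int_{Z_{\le j}}w\,(y^c+Kf_{>j})=\int_{Z_{\le j}}f\,(\ell(\bar u)-\bar u),\qquad j_0\le j\le Nn .\tag{4.6}$$

Let $P=\beta M_{j_0}/\nu$. We have $M_{j_0}\ge\varepsilon2^{-j_0(2N+3)/4}$. So, once $j_0$ is fixed, we can make $P$ as large as we wish, uniformly in $n$, by decreasing $\nu_0$.

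On $U$ we have $\beta/\nu\le\ell(\bar u)\le C/\nu$ by (2.1). Also $\int f\bar u\le\|f\|_2\|c+f\|_2\le C$. Hence there is a constant $C_1$ such that, for $P\ge C_1$, both sides of (4.6) lie between $P/C_1$ and $C_1P$.

The upper bound and (4.4) imply

$$W_j\le CP/h_j\qquad\text{for all }j.\tag{4.7}$$

For $j=Nn$ this follows from $y^c\ge\eta$ and $h_{Nn}\le2$. Consequently,

$$\int_{Z_{\le n}}w\,y^c\le CP\sum_{j=j_0}^n\frac1{h_j}\le CP\varepsilon^{-1}2^{-j_0/4}.$$

We fix $j_0$ so large that the right-hand side is at most $P/(2C_1)$.

We now use the lower bound in (4.6), first for $j\le n$ together with (4.4), and then for $j=Nn$. This yields

$$\sum_{k\le j}W_kr_k^{-N}\ge\frac P{CM_j}\quad(j_0\le j\le n),\qquad\qquad\sum_{j>n}W_j\ge\frac PC .\tag{4.8}$$

*Step 3. The mixed constraint is active on $U$.* Let $i>j_0$ and $j=\min(i-1,n)$. On $Z_i$, relations (4.3), (4.8) and (4.2) give

$$K^*w\ge\frac P{C\,(1+(i-n)^+)^{N/2}M_j},\qquad f\le\frac{C\,2^{-(i-n)^+}}{M_j}.$$

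So $K^*w\ge f$ on these sets if $P$ is large enough. On $Z_{j_0}$ we have $f\le4/M_{j_0}=4\beta/(\nu P)$.

We fix $\nu_0$ such that $P$ meets all the preceding requirements, $P\ge8$, and $\beta/\nu>2\|c\|_\infty$. Then

$$\bar q>c+f\ge\bar b\quad\text{on }U .$$

Thus $U\subset\bar A$ and $\gamma\chi_{\bar A}=\gamma$.

*Step 4. State and control.* By Step 3, $\bar u\ge\eta\gamma+\gamma K\bar u$ on $\Sigma$. By the definition of $\gamma$, $f=B(\gamma y^c)$. Since $B$ is positive,

$$\bar u\ge\eta B\gamma\ge f/C.\tag{4.9}$$

We evaluate this on $Z_n$, where $a_n\ge1$, and use (4.4). This gives

$$\|\bar u\|_\infty\ge\frac\varepsilon C2^{n(N+1)/2},\qquad\|\bar y\|_\infty\ge\frac\varepsilon C2^{n(N-1)/2},\qquad\int_{Z_n}\bar u^2\ge\frac{\varepsilon^2}C .\tag{4.10}$$

*Step 5. The multiplier.* For $j>n$, the numbers $h_j$ form a geometric sequence with ratio $1/2$. By (4.7), the indices $j>n$ with $h_j\ge h$ contribute at most $CP/h$ to the second sum in (4.8). Choose the constant $h$ so large that

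$$\sum_{j\in\mathcal J}W_j\ge P/C,\qquad\mathcal J=\{j>n:\ h_j<h\}.$$

Note that $\sum_{j\in\mathcal J}h_j\le2h$. For $j>n$ we have $\gamma\le h_j/(\eta r_n)$ on $Z_j$, and hence

$$W_j\le Ch_jr_n^N\|\bar m\|_\infty,\qquad W_j\le Ch_jr_n^{(N-1)/2}\|\bar m\|_2 .$$

Summing over $\mathcal J$, we obtain

$$\|\bar m\|_\infty\ge\frac PC2^{nN},\qquad\|\bar m\|_2\ge\frac PC2^{n(N-1)/2}.\tag{4.11}$$

*Step 6. The Newton system.* We have

$$(\mathrm{id}-K^*\gamma)\bar q=\ell(\bar u)-K^*(\gamma\bar u)\le C/\nu .$$

Therefore $\bar q\le(C/\nu)B^*1$. Since $0\le\bar m\le\bar q^+$, estimate (4.11) implies

$$\|B\|\ge\frac{\nu P}C\,2^{n(N-1)/2}.\tag{4.12}$$

Choose $\sigma$ with $\|\sigma\|_2=1$ and $\|B\sigma\|_2\ge\|B\|/2$. Solve (3.2) for the sets $\bar I,\bar A$ with $\rho_1=\sigma$ and $\rho_2=0$. Put $v=\delta u-\sigma$ and $g=\chi_{\bar I}\delta q=\chi_{\bar I}v$. Then

$$\delta u=B\sigma+Bg=B\sigma+g+B(\gamma Kg).$$

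By Step 3, $g$ vanishes on $U$. So (2.2) gives $|Kg|\le C\|g\|_2$ on $U'$, which contains the support of $\gamma$. Using (4.9) and $\bar u\le c+f$, we find

$$\|B(\gamma Kg)\|_2\le C\|g\|_2\|B\gamma\|_2\le C\|v\|_2 .$$

Hence $\|B\|/2\le1+C\|v\|_2$. On the other hand, (3.3) gives $\|v\|_2^2\le\|\delta q\|_2$. If $\|B\|\ge4$, it follows that

$$R(\bar I,\bar A)\ge\|\delta q\|_2\ge\|B\|^2/C .\tag{4.13}$$

*Step 7. Choice of $n$.* Now $\varepsilon$, $j_0$ and $\nu\le\nu_0$ are fixed, and $P$ has a positive lower bound that does not depend on $n$. For large $G$, let $n$ be the largest integer with $C_*2^n\le G$. Then (4.5) and (4.10)–(4.13) give the four lower bounds.

Finally, put $D_G=\bigcup_{j\ge n}Z_j$. This set lies within distance $2^{-n}$ of $x_*$ in space and within $3Nn4^{-n}$ of $t_*$ in time. The two integral bounds follow from (4.10) and (4.8). $\square$

**5. Conclusions.** We close with remarks on the hypotheses and on what remains open.

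**5.1. Other data.** Suppose that only $y_0\ge0$ is known, and that $\gamma\not\equiv0$ is fixed. Add $\eta=c_m/(2\|\gamma\|_\infty)$ to $y$, $y_0$ and $y_d$, and replace $c$ by $c-\gamma\eta$. This changes neither the problem nor the iteration. Hence the eigenvalue case is excluded near the solution of (E), and the method converges locally superlinearly, for all nonnegative sources. The constants obtained in this way depend on $\gamma$.

**5.2. Scope of the results.** The growth in Theorem 4.4 requires coefficients of high contrast. Indeed, by (2.1), the minimizer of $J$ over $\{u\ge0\}$ is bounded by $\eta\gamma^*$. So if $\gamma\ge\gamma^*$ *everywhere*, the mixed constraint is inactive in both problems. The difference between them is that this threshold acts pointwise in (E), whereas under the assumptions of Theorem 4.4 no pointwise threshold exists in (P).

Along the extremal family, the optimal controls are bounded in $L^2(\Sigma)$ but have no strongly convergent subsequence. The Neumann data $-\gamma\bar\mu_2$ of the adjoint equation are bounded in $L^1(\Sigma)$, and each of their weak-$*$ limits has an atom at $(x_*,t_*)$.

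We have not determined the growth for values of $\nu$ between those of Theorems 4.2 and 4.4, nor for coefficients that are independent of time. In Theorem 3.4, the constant and the neighborhood in which the step is defined are independent of $\gamma$. The radius of convergence may still depend on $\gamma$ through $\omega$.
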